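\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\IC}{\mathcal{IC}}
\newcommand{\HD}{\mathcal{HD}}
\newcommand{\KK}{\mathsf{KK}}
\newcommand{\WF}{\mathsf{WF}}
\newcommand{\IWF}{\mathsf{IWF}}
\newcommand{\WFSd}{\mathsf{WFS}_d}
\newcommand{\ST}{\mathsf{ST}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\pa}{\preceq^A_i}

\title{A More Precise Well-Founded State for Non-Deterministic Operators\\
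and Its Application to Disjunctive Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heyninck, Arieli and Bogaerts showed that a non-deterministic approximating operator has a well-founded state, which refines the Kripke-Kleene state and approximates the stable fixpoints. This state cannot reason by cases, and it misses consequences even of stratified programs. We construct, for every such operator on a complete lattice, an \emph{inertial} well-founded state. It is at least as precise as the well-founded state, approximates all consistent stable fixpoints, and is the usual well-founded fixpoint for deterministic operators. For symmetric, downward closed operators it describes exactly the total stable fixpoints whenever the operator is stratified, and it is consistent and respects splitting whenever each layer of the operator is finite or deterministic. On finite lattices it is the most precise state generated by a class of selection rules that we define through invariance under bounded morphisms. For disjunctive logic programs it strictly improves the well-founded semantics with disjunction of Alc\^antara, Dam\'asio and Pereira.
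\end{abstract}

\section{Introduction}\label{sec:intro}

A non-monotonic theory is commonly given its meaning through the fixpoints of an operator on a lattice. Approximation fixpoint theory (AFT), due to Denecker, Marek and Truszczy\'nski~\cite{DMT00}, derives a whole family of such fixpoints from one operator on pairs of bounds. The well-founded fixpoint has a special place in this family. It always exists, it is obtained by iteration, it bounds every stable fixpoint, and on a stratified program it leaves nothing undecided.

Heyninck, Arieli and Bogaerts~\cite{HAB} carried AFT over to non-deterministic operators, such as those of disjunctive logic programs. Their central theorem~\cite[Theorem~5]{HAB} provides a \emph{well-founded state} $\WF(\OO)$, consisting of a set of lower bounds and a set of upper bounds. This state is at least as precise as the Kripke-Kleene state $\KK(\OO)$ and approximates the stable fixpoints of $\OO$. However, the good behaviour on stratified programs is lost. The program
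\[
\PP_0=\{p\lor q\leftarrow;\quad r\leftarrow p;\quad r\leftarrow\lnot p\}
\]
is stratified and has the stable models $\{p,r\}$ and $\{q,r\}$, yet $r$ is not true in its well-founded state. Nor is $r$ true in the more precise semantics $\WFSd$ of Alc\^antara, Dam\'asio and Pereira~\cite{ADP}. Both a more precise construction and a theory of stratification are left for future work in~\cite{HAB}.

The reason for the failure is that the stable operator forgets its choices. Given $\{p,r\}$, it uses $p$ to discard the last rule, and may then satisfy the disjunction by $q$. We remedy this with a form of inertia. The current element is first enlarged minimally to a pre-fixpoint, and the next element is chosen below that enlargement. The resulting \emph{inertial well-founded state} $\IWF(\OO)$ satisfies a stronger version of the theorem of~\cite{HAB}. In detail, our contributions are these:

\begin{enumerate}
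\item For every non-deterministic approximating operator on a complete lattice,
\[\KK(\OO)\pa\WF(\OO)\pa\IWF(\OO),\]
and $\IWF(\OO)$ approximates every consistent stable fixpoint. For deterministic operators it is the well-founded fixpoint, on infinite lattices too (Theorem~\ref{thm:main}).
\item For symmetric, downward closed operators, the new state reasons by cases over the stable fixpoints of any stratified bottom part (Theorem~\ref{thm:cases}). If the whole operator is stratified, with any ordinal number of layers, it describes exactly the total stable fixpoints (Corollary~\ref{cor:strat}).
\item For the same operators, adding finite or deterministic layers on top does not change the state of the lower layers (Theorem~\ref{thm:split}). It follows that the state is consistent for, among others, all symmetric operators on finite lattices (Corollary~\ref{cor:cons}).
\item On finite lattices, consider rules that select minimal pre-fixpoints by looking only at the ordered set of pre-fixpoints and at which of them lie above the current element. Exactly two such rules are invariant under bounded morphisms: the stable operator of~\cite{HAB} and inertial revision (Theorem~\ref{thm:two}). So no rule in this class gives a more precise state.
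\item For disjunctive programs the new state refines $\WFSd$, sometimes strictly (Theorem~\ref{thm:dlp}), whereas the well-founded state only approximates $\WFSd$. For finite programs it can be queried in polynomial space, which is optimal for a consistent refinement of the well-founded state (Proposition~\ref{prop:cost}). A truncated version can be queried in $\Pi^p_2$ (Proposition~\ref{prop:trunc}).
\end{enumerate}

Unlike $\WF(\OO)$, the new state need not approximate \emph{inconsistent} stable fixpoints, that is, those whose lower bound is not below their upper bound. Any state that derives $r$ from $\PP_0$ has to give these up (Example~\ref{ex:P0}).

\paragraph*{Relation with previous work}
The framework is that of~\cite{HAB}, which builds on Pelov and Truszczy\'nski~\cite{PT}. Three older ideas enter our construction. Sets that reproduce themselves under the Gelfond-Lifschitz operator are the stable classes of Baral and Subrahmanian~\cite{BS}. Changing each interpretation minimally is the principle of Winslett's updates~\cite{Win}. Computing an upper bound above a given lower bound is part of consistent AFT~\cite{DMT04}. Our layerings adapt the algebraic splitting of Vennekens, Gilis and Denecker~\cite{VGD} and the splitting sets of Lifschitz and Turner~\cite{LT}.

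\paragraph*{Outline of this paper}
Section~\ref{sec:back} fixes notation. Section~\ref{sec:iwf} constructs the new state, Section~\ref{sec:layers} studies it on layered operators, and Section~\ref{sec:two} characterizes inertial revision. Section~\ref{sec:dlp} applies the results to logic programs. Sections~\ref{sec:related} and~\ref{sec:conc} discuss related work and conclude.

\section{Background and Preliminaries}\label{sec:back}

We recall disjunctive programs (Section~\ref{sec:lp}) and non-deterministic AFT (Section~\ref{sec:aft}). Numbered references to~\cite{HAB} are to its arXiv version.

\subsection{Disjunctive Logic Programming}\label{sec:lp}

A \emph{program} $\PP$ over a set $\At$ of atoms is a possibly infinite set of rules
\[\textstyle\bigvee\Delta\leftarrow\bigwedge B^+\land\bigwedge_{q\in B^-}\lnot q,\]
where $\Delta,B^+,B^-\subseteq\At$ are finite and $\Delta\neq\emptyset$. It is \emph{normal} if every head $\Delta$ is a singleton. For $v\subseteq\At$, the \emph{reduct} $\PP^v$ consists of $\bigvee\Delta\leftarrow\bigwedge B^+$ for each rule with $B^-\cap v=\emptyset$. We write $\Gamma(v)$ for the set of minimal models of $\PP^v$, and call $v$ a \emph{stable model} if $v\in\Gamma(v)$.

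Let $\HD(x,y)$ be the set of heads of the rules with $B^+\subseteq x$ and $B^-\cap y=\emptyset$. The operator of $\PP$ is $\IC_\PP(x,y)=(\IC^l_\PP(x,y),\IC^l_\PP(y,x))$, where
\[\textstyle
\IC^l_\PP(x,y)=\{z\subseteq\bigcup\HD(x,y)\mid z\cap\Delta\neq\emptyset\text{ for all }\Delta\in\HD(x,y)\}.
\]

\subsection{Non-Deterministic Approximation Fixpoint Theory}\label{sec:aft}

Throughout, $\LL$ is a complete lattice. The upward and downward closures of $X\subseteq\LL$ are $X\up$ and $X\dn$. For a set-valued map $F$ we put $F(X)=\bigcup_{x\in X}F(x)$. The Smyth and Hoare preorders are given by $X\preceq^S Y$ iff $Y\subseteq X\up$, and $X\preceq^H Y$ iff $X\subseteq Y\dn$. We write $(x,y)\leq_i(x',y')$ if $x\leq x'$ and $y'\leq y$. A pair $(x,y)$ is \emph{consistent} if $x\leq y$, and \emph{total} if $x=y$.

\begin{definition}[\cite{HAB}]
A \emph{non-deterministic approximating operator} (ndao) $\OO$ maps each $(x,y)\in\LL^2$ to a pair $(\OO_l(x,y),\OO_u(x,y))$ of non-empty subsets of $\LL$, such that $\OO_l(x,x)=\OO_u(x,x)$ and
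\[(x,y)\leq_i(x',y')\ \text{ implies }\ \OO_l(x,y)\preceq^S\OO_l(x',y')\ \text{ and }\ \OO_u(x',y')\preceq^H\OO_u(x,y).\]
It is \emph{symmetric} if always $\OO_u(x,y)=\OO_l(y,x)$, and \emph{deterministic} if all these sets are singletons.
\end{definition}

An element $w$ is a \emph{fixpoint} of $N:\LL\to\wp(\LL)$ if $w\in N(w)$, and a \emph{pre-fixpoint} if $w\in N(w)\up$. The map $N$ is \emph{downward closed} if the meet of every non-empty chain of pre-fixpoints is a pre-fixpoint.\footnote{In~\cite{HAB} this is phrased for descending transfinite sequences. The two forms agree, since every chain contains such a sequence with the same meet.} Let $C_l(v)$ and $C_u(v)$ be the sets of minimal fixpoints of
\[\OO_l^v=\OO_l(\cdot,v)\qquad\text{and}\qquad\OO_u^v=\OO_u(v,\cdot),\]
respectively. A pair $(x,y)$ is a \emph{stable fixpoint} if $x\in C_l(y)$ and $y\in C_u(x)$. We write $\ST(\OO)$ for the set of $x$ such that $(x,x)$ is stable. For deterministic $\OO$, the \emph{well-founded fixpoint} is the $\leq_i$-least stable fixpoint.

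A \emph{state} is a pair $(X,Y)$ with $X=X\up$ and $Y=Y\dn$. On states the precision order of~\cite{HAB} is reverse inclusion:
\[(X,Y)\pa(X',Y')\quad\text{iff}\quad X\supseteq X'\text{ and }Y\supseteq Y'.\]
The state \emph{approximates} $(x,y)$ if $x\in X$ and $y\in Y$. Its \emph{convex set} is $X\cap Y$, and it is \emph{consistent} if this set is non-empty.

We use the Knaster-Tarski theorem in the following form. A $\subseteq$-monotonic map $T$ on states, or on arbitrary pairs of subsets of $\LL$, has a $\subseteq$-greatest fixpoint. It is reached by iterating $T$ from $(\LL,\LL)$, with intersections at limit stages, and it contains every $\mathbf Z$ with $\mathbf Z\subseteq T(\mathbf Z)$. We refer to the last fact as \emph{coinduction}. The \emph{Kripke-Kleene state} $\KK(\OO)$ and the \emph{well-founded state} $\WF(\OO)$ are the $\subseteq$-greatest fixpoints of, respectively,
\begin{align*}
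\OO'(X,Y)&=(\OO_l(X\times Y)\up,\ \OO_u(X\times Y)\dn),\\
S(\OO)'(X,Y)&=(C_l(Y)\up,\ C_u(X)\dn).
\end{align*}
Theorem~5 of~\cite{HAB} assumes that every $\OO_l^v$ is downward closed. It concludes that $\WF(\OO)$ exists, that $\KK(\OO)\pa\WF(\OO)$, and that $\WF(\OO)$ approximates all stable fixpoints.\footnote{The arXiv version further asserts that $\WF(\OO)$ approximates $(x,x)$ whenever $x\in\OO_l(x,x)$. This fails for the program $\{p\leftarrow p\}$ and $x=\{p\}$, so we do not retain it.}

We call an ndao \emph{regular} if it is symmetric and every $\OO_l^v$ is downward closed. On a finite lattice, symmetry suffices. For regular $\OO$ we write $C$ for $C_l=C_u$ and $\Pre(v)$ for the set of pre-fixpoints of $\OO_l^v$. Note that $\top\in\Pre(v)$. Finally,
\[M(v,b)=\text{the set of minimal elements of }\{w\in\Pre(v)\mid w\geq b\}.\]
The next two lemmas are essentially in~\cite{PT,HAB}. We prove them in the form needed here.

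\begin{lemma}\label{lem:min}
Let $\OO$ be regular. Every $w\in\Pre(v)$ with $w\geq b$ lies above an element of $M(v,b)$. Moreover, $C(v)=M(v,\bot)$.
\end{lemma}

\begin{proof}
The first claim is Zorn's lemma in $\Pre(v)\cap[b,w]$. Let $z\in M(v,\bot)$, and take $z'\in\OO_l^v(z)$ with $z'\leq z$. Since $\OO_l^v(z')\preceq^S\OO_l^v(z)$, the element $z'$ is a pre-fixpoint. So $z'=z$, and $z$ is a fixpoint. Every fixpoint is a pre-fixpoint and hence lies above an element of $M(v,\bot)$. This gives the second claim.
\end{proof}

\begin{lemma}\label{lem:ic}
$\IC_\PP$ is a regular ndao on $\wp(\At)$, for which $\Pre(v)$ is the set of models of $\PP^v$ and $C=\Gamma$.
\end{lemma}

\begin{proof}
Let $(x,y)\leq_i(x',y')$, so that $\HD(x,y)\subseteq\HD(x',y')$. Each $z\in\IC^l_\PP(x',y')$ contains $z\cap\bigcup\HD(x,y)\in\IC^l_\PP(x,y)$. Each member of $\IC^l_\PP(x,y)$ is contained in $\bigcup\HD(x',y')\in\IC^l_\PP(x',y')$. Thus $\IC_\PP$ is a symmetric ndao. A set $w$ is in $\Pre(v)$ iff it meets every head in $\HD(w,v)$, that is, iff it is a model of $\PP^v$. If all members of a non-empty chain meet a finite head, so does their intersection. This gives downward closure, and $C=\Gamma$ follows from Lemma~\ref{lem:min}.
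\end{proof}

\section{The Inertial Well-Founded State}\label{sec:iwf}

We first restrict the stable operator (Section~\ref{sec:rev}) and then iterate the restriction (Section~\ref{sec:state}).

\subsection{Inertial Revision}\label{sec:rev}

To revise $v$, we want to enlarge it to a pre-fixpoint as little as possible and pick a minimal fixpoint below the result. Minimal enlargements need not exist for a general ndao, so the definition avoids mentioning them.

\begin{definition}\label{def:rev}
Let $\OO$ be an ndao, $v\in\LL$ and $\dagger\in\{l,u\}$.
\begin{itemize}
\item A \emph{$\dagger$-repair} of $v$ is a pre-fixpoint of $\OO_\dagger^v$ that lies above $v$ and above some element of $C_\dagger(v)$.
\item A $\dagger$-repair $w$ of $v$ \emph{forces} $z$ if $z\leq w'$ for every $\dagger$-repair $w'\leq w$ of $v$.
\item The \emph{inertial revision} $R_\dagger(v)$ is the set of $z\in C_\dagger(v)$ forced by some $\dagger$-repair of $v$.
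\end{itemize}
\end{definition}

For regular operators $R_l=R_u$, and we write $R$. In that case we call $(v,w,z)$ a \emph{step} if
\[w\in M(v,v),\qquad z\in M(v,\bot),\qquad z\leq w.\]

\begin{lemma}\label{lem:step}
Let $\OO$ be regular. Then $z\in R(v)$ iff there is a step $(v,w,z)$. Every $v$ begins some step.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:min}, the repairs of $v$ are the elements of $\Pre(v)$ above $v$, and each lies above a minimal one. If a repair forces $z$, then $z$ lies below any minimal repair under it. Conversely, a minimal repair forces everything below it. For the last claim, apply Lemma~\ref{lem:min} twice, starting from $\top$.
\end{proof}

\subsection{The State and Its Basic Properties}\label{sec:state}

The iteration runs on arbitrary sets. Closures are taken only at the end, since closing a set adds elements that no revision has produced.

\begin{definition}\label{def:iwf}
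Let $(K_l,K_u)$ be the $\subseteq$-greatest fixpoint of the map $(X,Y)\mapsto(R_l(Y),R_u(X))$ on pairs of subsets of $\LL$. The \emph{inertial well-founded state} of $\OO$ is $\IWF(\OO)=(K_l\up,K_u\dn)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\OO$ be any ndao on a complete lattice. Then $\IWF(\OO)$ exists, is obtained by iteration from $(\LL,\LL)$, and has the following properties:
\begin{enumerate}
\item $\KK(\OO)\pa\WF(\OO)\pa\IWF(\OO)$.
\item $\IWF(\OO)$ approximates every consistent stable fixpoint of $\OO$.
\item If $\OO$ is deterministic with well-founded fixpoint $(x^*,y^*)$, then $\IWF(\OO)=\WF(\OO)=(x^*\up,y^*\dn)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map in Definition~\ref{def:iwf} is $\subseteq$-monotonic, which gives existence and the iterative construction.

Item~1. Let $\WF(\OO)=(X,Y)$. If $x\in C_l(y)$ with $y\in Y$, then $x\in X$ and $x\in\OO_l(x,y)$. Hence $X=C_l(Y)\up\subseteq\OO_l(X\times Y)\up$. In the same way $Y\subseteq\OO_u(X\times Y)\dn$, and coinduction gives the first inequality. Next, $K_l=R_l(K_u)\subseteq C_l(K_u\dn)$ and $K_u=R_u(K_l)\subseteq C_u(K_l\up)$. So $\IWF(\OO)\subseteq S(\OO)'(\IWF(\OO))$, and coinduction gives the second.

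Item~2. Let $(x,y)$ be stable with $x\leq y$. The element $\top$ is an $l$-repair of $y$. It forces $x$, because every $l$-repair of $y$ lies above $y$. Thus $x\in R_l(y)$. The element $y$ is a $u$-repair of $x$. A $u$-repair $w'\leq y$ of $x$ lies above some $z\in C_u(x)$. As $y$ is a minimal fixpoint, $z=w'=y$. So $y$ forces itself, and $y\in R_u(x)$. Coinduction on $(\{x\},\{y\})$ gives $x\in K_l$ and $y\in K_u$.

Item~3. Here $C_\dagger(v)=\{c_\dagger(v)\}$, where $c_\dagger(v)$ is the least fixpoint of the monotonic map $\OO_\dagger^v$, and $c_\dagger$ is anti-monotonic. The repair $\top$ forces $c_\dagger(v)$, so $R_\dagger=C_\dagger$. Coinduction on $(\{x^*\},\{y^*\})$ gives $\IWF(\OO)\pa(x^*\up,y^*\dn)$. On the other hand,
\[S(\OO)'(x\up,y\dn)=(c_l(y)\up,c_u(x)\dn),\]
and the intersection of states $(x_j\up,y_j\dn)$ is $((\bigvee_jx_j)\up,(\bigwedge_jy_j)\dn)$. So the iteration of $S(\OO)'$ follows, stage by stage, the iteration of $(x,y)\mapsto(c_l(y),c_u(x))$ from $(\bot,\top)$. The latter ends in $(x^*,y^*)$. Hence $\WF(\OO)=(x^*\up,y^*\dn)$, and Item~1 completes the proof.
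\end{proof}

For regular $\OO$, the two components of the iteration agree at every stage $\beta$. We denote them by $K^{(\beta)}$ and call their limit $K(\OO)$ the \emph{core}. Thus $\IWF(\OO)=(K(\OO)\up,K(\OO)\dn)$, and this state is consistent iff the core is non-empty.

\begin{example}\label{ex:P0}
For $\PP_0$ we have $\Gamma(v)=\{\{p,r\},\{q\}\}$ if $p\in v$, and $\Gamma(v)=\{\{p,r\},\{q,r\}\}$ otherwise. The only minimal repair of $\{p,r\}$ is $\{p,r\}$. The only minimal repair of $\{q\}$, and of $\{q,r\}$, is $\{q,r\}$. So the core is $K^{(2)}=\{\{p,r\},\{q,r\}\}$, and every lower bound contains $r$.

In contrast, $(\{q\},\{p,r\})$ is an inconsistent stable fixpoint. Every state that approximates it, including the well-founded state, has the lower bound $\{q\}$.
\end{example}

\begin{remark}
Stable fixpoints are meant in the operator sense of Section~\ref{sec:aft}. A partial stable model in Przymusinski's sense~\cite{Prz91} need not be one. For instance, $(\{p\},\{p,q\})$ is a partial stable model of $\{p\lor q\leftarrow;\ p\leftarrow\lnot p;\ q\leftarrow\lnot q\}$, but $\Gamma(\{p\})=\{\{q\}\}$. Neither $\WF$ nor $\IWF$ approximates this pair.
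\end{remark}

\section{Stratification and Splitting}\label{sec:layers}

In this section $\OO$ is regular. After introducing layers (Section~\ref{sec:laydef}), we prove reasoning by cases (Section~\ref{sec:cases}), and then splitting and consistency (Section~\ref{sec:split}).

We use the following description of the core. A \emph{history} is an infinite sequence of steps $(z^{n+1},w^n,z^n)$, $n\in\mathbb N$, so that larger indices lie further in the past. All $z^n$ belong to $K(\OO)$, by coinduction. Conversely, since $K(\OO)=R(K(\OO))$, every element of the core is the entry $z^0$ of some history.

\subsection{Layered Operators}\label{sec:laydef}

\begin{definition}
A \emph{layering} of $\OO$ consists of an ordinal $\kappa$, a decomposition $\LL=\prod_{i<\kappa}\LL_i$ into complete lattices, and a factorization
\[\textstyle\OO_l(x,y)=\prod_{i<\kappa}N_i(x,y),\]
where $N_i(x,y)\subseteq\LL_i$ depends only on the coordinates $j\leq i$ of $x$ and $y$. Layer $i$ is
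\begin{itemize}
\item \emph{strict} if $N_i(x,y)$ does not depend on $y_i$,
\item \emph{deterministic} if all values of $N_i$ are singletons,
\item \emph{finite} if $\LL_i$ is finite.
\end{itemize}
The operator is \emph{stratified} if it has a layering in which all layers are strict.
\end{definition}

Every regular ndao has the trivial layering with one layer. Fix a layering and let $\alpha\leq\kappa$. We write $x|\alpha$ for the restriction of $x$ to the coordinates below $\alpha$, and extend this to sets, steps and states. Let $\OO|\alpha$ be the symmetric operator on $\prod_{i<\alpha}\LL_i$ with the factors $N_i$, $i<\alpha$, and let $\Pre_\alpha$ and $M_\alpha$ refer to it.

Products of non-empty sets are compared in $\preceq^S$ and $\preceq^H$ factor by factor. So each $N_i$ inherits the monotonicity properties of $\OO_l$, and $\OO|\alpha$ is an ndao. Also,
\begin{equation}\label{eq:pre}
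w\in\Pre(v)\quad\text{iff}\quad w_i\in N_i(w,v)\up\text{ for all }i<\kappa.
\end{equation}
In particular $u\in\Pre_\alpha(v|\alpha)$ iff $(u,\top)\in\Pre(v)$, so $\OO|\alpha$ is regular.

\begin{lemma}\label{lem:layers}
Let $\alpha\leq\kappa$, and let $u\triangleleft w$ denote $w$ with its coordinates below $\alpha$ replaced by $u$.
\begin{enumerate}
\item If $w\in\Pre(v)$, then $w|\alpha\in\Pre_\alpha(v|\alpha)$. If moreover $u\in\Pre_\alpha(v|\alpha)$ and $u\leq w|\alpha$, then $u\triangleleft w\in\Pre(v)$.
\item If $w\in M(v,b)$, then $w|\alpha\in M_\alpha(v|\alpha,b|\alpha)$. Hence steps restrict to steps.
\item If $\kappa$ is a limit and $w|\beta\in M_\beta(v|\beta,b|\beta)$ for all $\beta<\kappa$, then $w\in M(v,b)$.
\item For any $v\in\LL$, every step $(v|\alpha,w',z')$ of $\OO|\alpha$ is the restriction of a step $(v,w,z)$ of $\OO$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~1. Use~\eqref{eq:pre}. For $i\geq\alpha$, note that $N_i(u\triangleleft w,v)\preceq^S N_i(w,v)$, since $u\triangleleft w\leq w$.

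Item~2. Let $u\in\Pre_\alpha(v|\alpha)$ with $b|\alpha\leq u\leq w|\alpha$. By Item~1, $u\triangleleft w$ is a pre-fixpoint in $[b,w]$, so it equals $w$.

Item~3. By~\eqref{eq:pre}, $w$ is a pre-fixpoint above $b$. Any pre-fixpoint in $[b,w]$ agrees with $w$ below every $\beta<\kappa$, so it equals $w$.

Item~4. The element $w'\triangleleft\top$ is a pre-fixpoint above $v$. Choose $w\in M(v,v)$ below it. Minimality of $w'$ gives $w|\alpha=w'$. Then $z'\triangleleft w\in\Pre(v)$ by Item~1. Choose $z\in M(v,\bot)$ below it. Then $z\leq w$, and minimality of $z'$ gives $z|\alpha=z'$.
\end{proof}

\subsection{Reasoning by Cases}\label{sec:cases}

The next lemma is where inertia matters. A settled choice is never undone, and each step settles one more strict layer.

\begin{lemma}\label{lem:progress}
Let $(v,w,z)$ be a step with $v|\beta\in\ST(\OO|\beta)$. Then $w|\beta=z|\beta=v|\beta$. If $\beta<\kappa$ and layer $\beta$ is strict, then $z|(\beta+1)\in\ST(\OO|(\beta+1))$.
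\end{lemma}

\begin{proof}
Put $u=v|\beta$. As $u\in\Pre_\beta(u)$, we have $M_\beta(u,u)=\{u\}$. So $w|\beta=u$ by Lemma~\ref{lem:layers}(2). Then $z|\beta\leq u$, and both are minimal in $\Pre_\beta(u)$, so they are equal. Let layer $\beta$ be strict and put $\gamma=\beta+1$. Since $v$ and $z$ agree below $\beta$, we have $N_i(\cdot,v)=N_i(\cdot,z)$ for all $i\leq\beta$. Hence $z|\gamma\in M_\gamma(v|\gamma,\bot)=M_\gamma(z|\gamma,\bot)$.
\end{proof}

For $u\in\prod_{i<\alpha}\LL_i$, let $\OO[u]$ be the symmetric ndao on the remaining layers obtained by fixing the bottom part to $u$:
\[\textstyle\OO[u]_l(x,y)=\prod_{\alpha\leq i<\kappa}N_i((u,x),(u,y)).\]

\begin{theorem}\label{thm:cases}
Let $\OO$ be a regular ndao with a layering whose layers below $\alpha$ are strict. Then $\ST(\OO|\alpha)$ is non-empty, $\OO[u]$ is regular for each of its elements $u$, and
\[K(\OO)=\bigcup_{u\in\ST(\OO|\alpha)}\{u\}\times K(\OO[u]).\]
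\end{theorem}

\begin{proof}
We build $u_\beta\in\ST(\OO|\beta)$ for $\beta\leq\alpha$, each extending the earlier ones. For $\beta=0$ the lattice has one point. Given $u_\beta$ with $\beta<\alpha$, take any step $(v,w,z)$ with $v|\beta=u_\beta$. By Lemma~\ref{lem:progress} we may put $u_{\beta+1}=z|(\beta+1)$. At a limit $\beta$, take the union and apply Lemma~\ref{lem:layers}(3) to $\OO|\beta$. Thus $\ST(\OO|\alpha)\neq\emptyset$. The same two lemmas show, by induction on $\beta\leq\alpha$, that
\begin{equation}\label{eq:stage}
K^{(\beta)}|\beta\subseteq\ST(\OO|\beta).
\end{equation}

Now fix $u\in\ST(\OO|\alpha)$. By~\eqref{eq:pre}, $(u,t)\in\Pre((u,v))$ iff $t$ is a pre-fixpoint of $\OO[u]_l(\cdot,v)$. So $\OO[u]$ is regular. Moreover, every member of $\Pre((u,v))$ below $(u,\top)$ begins with $u$, because $u$ is minimal in $\Pre_\alpha(u)$. Therefore $((u,v),(u,w),(u,z))$ is a step of $\OO$ iff $(v,w,z)$ is a step of $\OO[u]$.

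In a history of $\OO$, all $z^n$ lie in $K^{(\alpha)}$. By~\eqref{eq:stage} and Lemma~\ref{lem:progress}, all its entries begin with one and the same $u\in\ST(\OO|\alpha)$. So the histories of $\OO$ are exactly the histories of the operators $\OO[u]$, prefixed by $u$.
\end{proof}

\begin{corollary}\label{cor:strat}
Let $\OO$ be regular and stratified with $\kappa$ layers. Then $K(\OO)=K^{(\kappa)}=\ST(\OO)\neq\emptyset$, and the convex set of $\IWF(\OO)$ is exactly $\ST(\OO)$.
\end{corollary}

\begin{proof}
The equalities follow from Theorem~\ref{thm:cases} and~\eqref{eq:stage} with $\alpha=\kappa$. It remains to show that $\ST(\OO)$ is an antichain. Let $x\leq x'$ be two of its elements. From $x\in\OO_l(x,x)$ and $\OO_l(x,x')\preceq^S\OO_l(x,x)$ we get $x\in\Pre(x')$. Minimality of $x'$ gives $x=x'$.
\end{proof}

\subsection{Splitting and Consistency}\label{sec:split}

A finite program may have no stable fixpoint at all~\cite{HAB}. So the hull of the stable fixpoints can be inconsistent, and it can be destroyed by rules about unrelated atoms. We show that the core does not share these defects. The bottom part may now be arbitrary.

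\begin{theorem}\label{thm:split}
Let $\OO$ be a regular ndao with a layering in which each layer $i\geq\alpha$ is finite or deterministic. Then $K(\OO)|\alpha=K(\OO|\alpha)$, and hence $\IWF(\OO)|\alpha=\IWF(\OO|\alpha)$.
\end{theorem}

\begin{proof}
Histories restrict to histories by Lemma~\ref{lem:layers}(2). Conversely, we extend a given history of $\OO|\alpha$ to histories of $\OO|\beta$, $\alpha\leq\beta\leq\kappa$, each extending the earlier ones. At limits we take unions, using Lemma~\ref{lem:layers}(3). So let $(z^{n+1},w^n,z^n)_{n\in\mathbb N}$ be a history of $\OO|\beta$ with $\alpha\leq\beta<\kappa$.

Suppose that layer $\beta$ is finite. For each $m$, the steps with $n<m$ extend to consecutive steps of $\OO|(\beta+1)$: extend $z^m$ arbitrarily and apply Lemma~\ref{lem:layers}(4) for $n=m-1,\dots,0$. All such extensions, ordered by truncation, form an infinite tree with finite levels. K\"onig's lemma gives an infinite branch, which is the required history.

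Suppose that layer $\beta$ is deterministic, and identify each value of $N_\beta$ with its element. Let $\mu(u,v,b)$ be the least $t\geq b$ in $\LL_\beta$ with $N_\beta((u,t),v)\leq t$. It exists because these $t$ are closed under arbitrary meets. It is monotonic in $u$ and $b$, and anti-monotonic in $v$. By~\eqref{eq:pre},
\begin{equation}\label{eq:mu}
u\in M_\beta(v|\beta,b')\quad\text{implies}\quad(u,\mu(u,v,b))\in M_{\beta+1}(v,(b',b)).
\end{equation}
Order $\LL_\beta^{\mathbb N}$ by $\leq$ in the even coordinates and by $\geq$ in the odd ones. On this complete lattice the map
\[(t_n)_{n}\ \longmapsto\ \big(\mu(z^n,(z^{n+1},t_{n+1}),\bot)\big)_{n}\]
is monotonic, so it has a fixpoint $(t_n)_n$. Put $s_n=\mu(w^n,(z^{n+1},t_{n+1}),t_{n+1})$. Then $t_n\leq s_n$, since $z^n\leq w^n$. By~\eqref{eq:mu}, each triple $((z^{n+1},t_{n+1}),(w^n,s_n),(z^n,t_n))$ is a step of $\OO|(\beta+1)$.

This proves the first equality. The second follows because restriction commutes with upward and downward closure.
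\end{proof}

\begin{corollary}\label{cor:cons}
Let $\OO$ be regular, with a layering whose layers below some $\alpha\geq0$ are strict and whose other layers are each finite or deterministic. Then $\IWF(\OO)$ is consistent. In particular, this holds for every symmetric ndao on a finite lattice.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:split} and Corollary~\ref{cor:strat}, $K(\OO)|\alpha=\ST(\OO|\alpha)\neq\emptyset$.
\end{proof}

Neither symmetry nor finiteness can simply be dropped from the last sentence of the corollary. In the next two examples $\WF(\OO)$ is inconsistent, and hence so is every refinement of it.

\begin{example}
On the chain $0<1$, let $\OO(1,0)=(\{1\},\{0\})$, and let $\OO(x,y)=(\{1\},\{1\})$ otherwise. This deterministic ndao is not symmetric, and its well-founded fixpoint is $(1,0)$.
\end{example}

\begin{example}
Let $\LL=(\mathbb N\cup\{\bot,\top\})\times\{0,1\}$, where the natural numbers are pairwise incomparable. For $k\in\mathbb N$ and $e\in\{0,1\}$, put
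\[G(\bot,e)=\{(\top,1)\},\qquad G(k,e)=\{(k+1,1-e)\},\qquad G(\top,e)=\mathbb N\times\{0\}.\]
If $v\leq v'$ then $G(v)\up\subseteq G(v')\up$. All these sets contain the top element, and all chains are finite. So $\OO(x,y)=(G(y)\up,G(x)\up)$ is a regular ndao with $C=G$.

Let $\WF(\OO)=(X,Y)$. No element of $X=G(Y)\up$ has first coordinate $\bot$, so no element of $Y=G(X)\dn$ has first coordinate $\top$. Hence $(k,0)\in X$ requires $k\geq1$ and $(k-1,1)\in Y$. Likewise $(k,1)\in Y$ requires $k\geq1$ and $(k-1,0)\in X$. By induction on $k$, neither occurs. So the second coordinate is $1$ throughout $G(Y)$ and $X$, and $0$ throughout $G(X)$ and $Y$. Thus $X\cap Y=\emptyset$.
\end{example}

\section{A Characterization of Inertial Revision}\label{sec:two}

Could a different restriction of the stable operator do better? We answer this for symmetric ndaos on finite lattices, and for rules that see only the ordered set $\Pre(v)$ and the repairs in it.

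\begin{definition}
\leavevmode
\begin{itemize}
\item A \emph{choice problem} is a pair $(F,U)$, where $F$ is a finite poset with a greatest element $\top$, and $U\subseteq F$ is non-empty and upward closed.
\item A \emph{bounded morphism} $\pi:(F,U)\to(F',U')$ is a map $F\to F'$ with $\pi(\top)=\top$ and
\[\pi(w\dn)=\pi(w)\dn\ \text{ for }w\in F,\qquad\pi(w\dn\cap U)=\pi(w)\dn\cap U'\ \text{ for }w\in U.\]
\item A \emph{selection rule} $\rho$ assigns to each choice problem a non-empty set $\rho(F,U)\subseteq\min F$. It is \emph{invariant} if $\pi(\rho(F,U))=\rho(F',U')$ for every bounded morphism $\pi$.
\end{itemize}
\end{definition}

The term is borrowed from modal logic~\cite{BRV}. The choice problem at $v$ is $(\Pre(v),\Pre(v)\cap v\up)$. By Lemma~\ref{lem:layers}(1), restriction to the lower layers is a bounded morphism of such problems. So invariance is an order-theoretic strengthening of compatibility with splitting. The maps $C$ and $R$ come from the rules
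\[\rho_C(F,U)=\min F\qquad\text{and}\qquad\rho_R(F,U)=\min F\cap(\min U)\dn.\]

\begin{theorem}\label{thm:two}
The invariant selection rules are exactly $\rho_C$ and $\rho_R$.
\end{theorem}

\begin{proof}
A bounded morphism $\pi$ is monotonic and maps $F$ onto $F'$ and $U$ onto $U'$. It maps $\min F$ into $\min F'$. Every $z'\in\min F'$ is the image of any minimal element below a preimage of $z'$. So $\pi(\min F)=\min F'$, and likewise $\pi(\min U)=\min U'$. Hence $\rho_C$ is invariant and $\pi(\rho_R(F,U))\subseteq\rho_R(F',U')$. For the reverse inclusion, let $z'\in\min F'$ lie below $\pi(w)$ with $w\in\min U$. Then $z'$ has a preimage below $w$, and so a minimal one. Thus $\rho_R$ is invariant.

Let $\rho$ be invariant. Given choice problems $(G,V)$ and $(F,U)$, call $E\subseteq G\times F$ a \emph{coupling} if $(\top,\top)\in E$ and, for all $(t,u)\in E$:
\begin{itemize}
\item[(a)] for each $u'\leq u$ there is $t'\leq t$ with $(t',u')\in E$, where $t'\in V$ if $t\in V$ and $u'\in U$;
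\item[(b)] for each $t'\leq t$ there is $u'\leq u$ with $(t',u')\in E$, where $u'\in U$ if $u\in U$ and $t'\in V$.
\end{itemize}
Order $E$ componentwise. Both projections are then bounded morphisms on $(E,E\cap(V\times U))$. Applying invariance to both, we obtain:
\begin{quote}
$(*)$ If $t\in\rho(G,V)$ and $z$ is the only element with $(t,z)\in E$, then $z\in\rho(F,U)$.
\end{quote}

We first show $\rho_R(F,U)\subseteq\rho(F,U)$. Let $z\in\min F$ and $z\leq w\in\min U$. Let $G$ be the binary tree with greatest element $\top$, children $0,1$, and leaves $00,01<0$ and $10,11<1$. Put $V=\{\top,0,1\}$. The automorphisms of $(G,V)$ are bounded morphisms and act transitively on the leaves, so $00\in\rho(G,V)$. Define
\[E=\{(\top,\top),(0,w),(00,z)\}\ \cup\ (\{01\}\times w\dn)\ \cup\ (\{1,10,11\}\times F).\]
For (a), take $t'=1$ at $(\top,\top)$. At $(0,w)$ with $u'<w$, we have $u'\notin U$ and take $t'=01$. In all other cases take $t'=t$. For (b), at $(\top,\top)$ and at $(0,w)$ take $u'=z$ if $t'=00$, take $u'=w$ if $t'\in\{0,01\}$, and take $u'=\top$ otherwise. At all other pairs take $u'=u$. So $E$ is a coupling, and $z\in\rho(F,U)$ by $(*)$.

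Now suppose that $\rho\neq\rho_R$. Then for some problem $(G,V)$ there is $t_0\in\rho(G,V)$ that lies below no element of $\min V$. In particular $t_0\notin V$. Given any $(F,U)$ and $z\in\min F$, define
\[E=\{(t,u)\mid t\not\geq t_0,\ u\in F\}\ \cup\ (V\times\{\top\})\ \cup\ ((G\setminus V)\times\{z\}).\]
For pairs in the first or third part, $t'=t$ witnesses (a) and $u'=u$ witnesses (b). Consider $(t,\top)$ with $t\in V$. Any $t'\in\min V$ below $t$ witnesses (a), since $t'\not\geq t_0$. For (b), take $u'=\top$ if $t'\in V$, and $u'=z$ otherwise. So $E$ is a coupling in which $t_0$ is paired only with $z$. By $(*)$, $z\in\rho(F,U)$. Hence $\rho=\rho_C$.
\end{proof}

\begin{corollary}
Let $\OO$ be a symmetric ndao on a finite lattice. If $R$ is replaced in Definition~\ref{def:iwf} by the map induced by any invariant selection rule, the resulting state is at most as precise as $\IWF(\OO)$.
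\end{corollary}

\begin{proof}
The induced map is $R$ or $C$. Since $R(v)\subseteq C(v)$, coinduction applies.
\end{proof}

\section{Application to Disjunctive Logic Programs}\label{sec:dlp}

We compare the new state with $\WFSd$ (Section~\ref{sec:wfsd}) and determine its cost (Section~\ref{sec:cost}). An atom is \emph{true} in a state $(X,Y)$ if it belongs to every member of $X$.

\subsection{The Relationship with the Well-Founded Semantics with Disjunction}\label{sec:wfsd}

In the formulation of~\cite[Section~5.3]{HAB}, $\WFSd(\PP)$ is the $\pa$-least fixpoint of
\[\textstyle\Phi(X,Y)=\big(\Gamma(Y)\up,\ \Gamma(\{x\in X\mid x\subseteq\bigcup Y\})\dn\big).\]
Theorem~7 of~\cite{HAB} states that $\WF(\IC_\PP)\pa\WFSd(\PP)$.

A \emph{level map} assigns ordinals to atoms so that the head atoms of each rule share one level and no body atom has a higher level. Grouping atoms and rules by level gives a layering of $\IC_\PP$. Layer $i$ is strict if no rule of level $i$ negates an atom of level $i$. It is deterministic if all rules of level $i$ are normal. The program is \emph{locally stratified} if it has a level map under which no rule negates an atom of its own level.

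\begin{theorem}\label{thm:dlp}
For every program $\PP$ we have $\WFSd(\PP)\pa\IWF(\IC_\PP)$, and the inequality is strict for $\PP_0$. Moreover:
\begin{enumerate}
\item If $\PP$ is normal with well-founded model $(x,y)$, then $\IWF(\IC_\PP)=(x\up,y\dn)$.
\item If $\PP$ is locally stratified, the convex set of $\IWF(\IC_\PP)$ is the set of stable models of $\PP$.
\item If $\At$ is finite, or more generally if under some level map each level with a non-normal rule has finitely many atoms, then $\IWF(\IC_\PP)$ is consistent.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $Z\subseteq\Gamma(Z)$. Each $z\in Z$ belongs to both $Z\up$ and $Z\dn$, and is contained in $\bigcup(Z\dn)$. So $(Z\up,Z\dn)\subseteq\Phi(Z\up,Z\dn)$, and coinduction gives $\WFSd(\PP)\pa(Z\up,Z\dn)$. Taking the core for $Z$ proves the inequality. For $\PP_0$ we may also take $Z=\{\{q\},\{p,r\}\}$. So $r$ is not true in $\WFSd(\PP_0)$, whereas it is true in $\IWF(\IC_{\PP_0})$.

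For normal $\PP$ the operator $\IC_\PP$ is deterministic, and its well-founded fixpoint is the well-founded model~\cite{DMT00}. The three items now follow from Lemma~\ref{lem:ic} together with Theorem~\ref{thm:main}(3), Corollary~\ref{cor:strat} and Corollary~\ref{cor:cons}.
\end{proof}

\subsection{The Cost of the Added Precision}\label{sec:cost}

From now on programs are finite and $n=|\At|$. We show that no consistent refinement of the well-founded state has lower complexity than ours.

\begin{proposition}\label{prop:cost}
Truth of an atom in $\IWF(\IC_\PP)$ is decidable in polynomial space. If $\sigma$ assigns to each finite program $\PP$ a consistent state with $\WF(\IC_\PP)\pa\sigma(\PP)$, as $\IWF$ does, then truth in $\sigma(\PP)$ is PSPACE-hard.
\end{proposition}

\begin{proof}
The sets $K^{(k)}$ decrease, so the core is $K^{(2^n)}$. An atom fails to be true iff some sequence of $2^n$ consecutive steps ends in a set without it. The steps can be guessed and checked one at a time, so Savitch's theorem gives the upper bound.

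\smallskip\noindent\emph{The machine.}
For the lower bound, fix a deterministic polynomial-space machine for a PSPACE-complete language, and an input. Assume that the machine finishes on its first cell and idles there. A \emph{configuration} is any string $c\in\{0,1\}^m$, read as a tape followed by a binary counter that is long enough to outlast the computation. Each cell, including the state if the head is there, takes a constant number of bits. Call $c$ \emph{final} if its counter is maximal. A final $c$ is \emph{accepting} if its first cell shows the accepting state, and \emph{rejecting} otherwise.

Let $c_0$ be the initial configuration, with counter zero. Put $f(c)=c_0$ for final $c$. Otherwise $f$ increments the counter and updates each cell from its own and its neighbours' contents, by a fixed rule that is arbitrary on ill-formed contents. The orbit of $c_0$ contains exactly one final configuration. Let $b=1$ if it is accepting and $b=0$ otherwise.

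A counter bit flips iff all lower bits are $1$. So the conditions ``final'', ``non-final'', ``accepting'', ``rejecting'' and ``$f(c)_j=e$'' have disjunctive normal forms computable in polynomial time.

\smallskip\noindent\emph{The program.}
The atoms are $a_j^e$, $g_j$, $s^e$ and $t^e$, for $1\leq j\leq m$ and $e\in\{0,1\}$. A rule with $[\varphi]$ in its body stands for one rule per term of the normal form of $\varphi$. In the term, each condition $c_j=e$ is replaced by $\lnot a_j^{1-e}$, and $g_1\land\dots\land g_m$ is added. For all $j$ and $e$, the program $\PP$ contains:
\[
\begin{array}{ll}
a_j^0\lor a_j^1\leftarrow & g_j\leftarrow\lnot a_j^e\\[2pt]
a_j^e\leftarrow[f(c)_j=e] & s^1\leftarrow[\text{final}]\\[2pt]
s^e\leftarrow[\text{non-final}]\land\lnot s^{1-e}\qquad & t^e\leftarrow[\text{accepting}]\land\lnot s^{1-e}\\[2pt]
t^e\leftarrow[\text{non-final}]\land\lnot t^{1-e} & t^e\leftarrow[\text{rejecting}]\land\lnot s^{e}.
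\end{array}
\]
Call $v$ \emph{proper} if it contains exactly one of $a_j^0,a_j^1$ for each $j$. It then encodes a configuration $c(v)$. In that case the reduct contains every $g_j$ as a fact and retains only terms satisfied by $c(v)$. So $\Gamma(v)=\{z\}$, where $z$ is proper and $c(z)=f(c(v))$. Call $v$ \emph{overfull} if it contains both $a_j^0$ and $a_j^1$ for some $j$. Then $g_j$ has no rule in the reduct, so each member of $\Gamma(v)$ is proper and contains no $s^e$ and no $t^e$.

\smallskip\noindent\emph{Its well-founded state.}
Let $\WF(\IC_\PP)=(X,Y)$. Every member of $X$ satisfies the disjunctive facts, so it is proper or overfull. Hence $Y^\circ=\Gamma(X)$ and $X^\circ=\Gamma(Y^\circ)$ consist of proper sets. We have $Y=Y^\circ\dn$. Also $X=X^\circ\up$, because $y\subseteq y'$ implies $\Gamma(y)\subseteq\Gamma(y')\up$.

Treat $X^\circ$ and $Y^\circ$ as disjoint copies, and choose a \emph{predecessor} $z'$ for each of their members $z$. For $z\in X^\circ$, take $z'\in Y^\circ$ with $z\in\Gamma(z')$. For $z\in Y^\circ$, take $z'\in X^\circ$ and $x\supseteq z'$ with $z\in\Gamma(x)$. In the second case, call $z$ a \emph{jump} if $x$ is overfull; otherwise $x$ is proper and $c(x)=c(z')$.

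For $h\in\{s,t\}$, say that $z\in X^\circ$ \emph{asserts} $h=e$ if $h^e\in z$, and that $z\in Y^\circ$ asserts $h=e$ if $h^{1-e}\notin z$. A jump asserts all four statements. If $z$ is not a jump, then $c(z)=f(c(z'))$, and the rules give:
\begin{itemize}
\item[(i)] If $c(z')$ is non-final, then $z$ asserts whatever $z'$ asserts.
\item[(ii)] If $c(z')$ is final, then $z$ asserts $s=1$. If in addition $z'$ asserts $s=e$, then $z$ asserts $t=e$ when $c(z')$ is accepting, and $t=1-e$ when it is rejecting.
\end{itemize}
Indeed, for $z\in X^\circ$ a rule for the required atom fires, and for $z\in Y^\circ$ the reduct has no rule for the opposite atom.

Call $z$ \emph{safe} if it asserts $t=b$ and $s=1$, and in addition either it asserts $s=0$ or $c(z)$ is on the orbit of $c_0$. Jumps are safe. By (i) and (ii), an element with a safe predecessor is safe. Now follow predecessors from any $z$ forever. If a jump occurs, $z$ is safe. If not, the counter cycles, so the sequence has two final configurations earlier than $z$. From just after the first of them, $s=1$ is asserted and the configuration is on the orbit of $c_0$. By (ii), the element just after the second is safe. Again $z$ is safe.

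Thus every member of $X$ contains $t^b$, and no member of $Y$ contains $t^{1-b}$. If $b=1$, then $t^1$ is true in $\sigma(\PP)$. If $b=0$, take an element of the convex set of $\sigma(\PP)$. It is a lower bound of $\sigma(\PP)$ and lies in $Y$, so $t^1$ is not true in $\sigma(\PP)$.
\end{proof}

If the comparison with the well-founded state is not required, the iteration can be cut short.

\begin{proposition}\label{prop:trunc}
For a finite program with $n$ atoms, the state $(K^{(2n)}\up,K^{(2n)}\dn)$ is consistent and approximates all consistent stable fixpoints. It equals $\IWF(\IC_\PP)$ if $\PP$ is normal or locally stratified. Truth in this state is $\Pi^p_2$-complete.
\end{proposition}

\begin{proof}
The first two claims hold because $K^{(2n)}$ contains the core. A locally stratified program needs at most $n$ levels, so Corollary~\ref{cor:strat} applies. For normal $\PP$, write $R(v)=\{\gamma(v)\}$. Since $\gamma^{2n}$ is monotonic, $K^{(2n)}$ has least element $\gamma^{2n}(\emptyset)$ and greatest element $\gamma^{2n}(\At)$. This pair is the $2n$-th iterate of $(x,y)\mapsto(\gamma(y),\gamma(x))$ from $(\emptyset,\At)$. It is the well-founded fixpoint, as a $\leq_i$-chain has at most $2n$ strict increases.

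To refute truth, guess $2n$ consecutive steps and check each with an NP oracle. This gives membership in $\Pi^p_2$. It is $\Pi^p_2$-hard to decide whether an atom $q$ is false in all minimal models of a negation-free program~\cite{EG}. Add the rule $p\leftarrow\lnot q$ for a new atom $p$. The result is locally stratified, and $p$ is true in its state iff $q$ is false in all those models.
\end{proof}

\section{Related Work}\label{sec:related}

Non-deterministic AFT has been developed in several directions since~\cite{HAB}. Heyninck and Bogaerts~\cite{HB} construct the most precise ndao for a given operator. We keep the ndao fixed and extract more information from it. Heyninck~\cite{Hey} defines a constructive stable operator for choice programs, which enlarges the set of stable revisions, whereas ours shrinks it. Killen, You and Heyninck~\cite{KYH} obtain non-deterministic stable revision from deterministic AFT, in order to capture stable and partial stable models. Approximations finer than intervals are used for deterministic operators by Bogaerts, Vennekens and Denecker~\cite{BVD} and by Vanbesien, Bogaerts and Denecker~\cite{VBD}. We know of no earlier refinement of the well-founded state for general ndaos that is exact on stratified operators.

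For disjunctive programs themselves, many well-founded semantics have been proposed; see~\cite{BD,WZ}. The aim of extending both the well-founded model and the semantics of stratified programs goes back to Przymusinski's stationary and partial stable semantics~\cite{Prz90,Prz91}. He also showed that the stable models of a locally stratified program are its perfect models~\cite{Prz91}. Our contribution is to meet this aim at the level of operators, with a state that refines those of~\cite{HAB} and~\cite{ADP}. We claim no precision comparison with the other program semantics.

\section{Summary, Conclusion, and Future Work}\label{sec:conc}

Restricting stable revision by minimal change yields a more precise well-founded state and restores its behaviour on stratified operators. Table~\ref{tab:summary} lists the results with their assumptions.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
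\begin{tabular}{lll}
Property of $\IWF(\OO)$ & Assumption on $\OO$ & Result\\ \hline
refines $\KK(\OO)$ and $\WF(\OO)$ & none & Th.~\ref{thm:main}\\
approximates consistent stable fixpoints & none & Th.~\ref{thm:main}\\
is the well-founded fixpoint & deterministic & Th.~\ref{thm:main}\\
reasons by cases & regular, strict bottom layers & Th.~\ref{thm:cases}\\
has convex set $\ST(\OO)$ & regular, stratified & Cor.~\ref{cor:strat}\\
respects splitting & regular, finite or deterministic top layers & Th.~\ref{thm:split}\\
is consistent & e.g.\ symmetric, finite lattice & Cor.~\ref{cor:cons}\\
is best among invariant selection rules & symmetric, finite lattice & Th.~\ref{thm:two}\\
refines $\WFSd$ & $\OO=\IC_\PP$ & Th.~\ref{thm:dlp}
\end{tabular}
\caption{Properties of the inertial well-founded state.}
\label{tab:summary}
\end{table}

Two questions remain. One is to extend Section~\ref{sec:layers} to operators that are defined only on consistent pairs, such as the ultimate operator of~\cite{HB}. The other is to find conditions under which infinite non-deterministic layers may be admitted in Theorem~\ref{thm:split}.

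\end{document}
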